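# Recovering Partition Trees from a Noisy Matrix: Sharp Rates for Coupled Organization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe an $n\times n$ matrix with entries in $[0,1]$ once, in independent subgaussian noise. Its rows and columns have unknown geometries. We assume that, for the Euclidean distance between rows and between columns, counting measure is doubling and of dimension at most $d$. If the matrix is also mixed Hölder in these distances with exponent $\beta\in(1/2,1]$, a polynomial-time procedure alternating between rows and columns recovers both geometries, either at the optimal resolution or down to the scale $n^{-1/d}$. It denoises the matrix at the minimax rate $n^{-\min\{1,\,4\beta/(2\beta+d)\}}$. Without the mixed condition we obtain the rate $n^{-\min\{2/(1+d),\,4/(4+d)\}}$ in polynomial time. This is minimax for $d\ge2$. For $d<2$ it is not, but no polynomial of logarithmic degree does better, even when $\beta=1/2$. Rates are up to logarithmic factors, the procedures are given the parameters of the class, and the lower bounds are for Gaussian noise.

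**Keywords:** *matrix organization, partition trees, earth mover's distance, mixed Hölder condition, minimax rate, low-degree polynomials*

## 1 Introduction

Many data sets arrive as a matrix whose rows and columns are in no useful order. In a questionnaire, for example, we would like to group similar people and similar questions. Each grouping should help with the other. Once the questions are grouped, a person can be described by his or her average answer on each group, and these averages are much less noisy than single answers.

Coifman and Leeb [1] build a procedure on this idea. They show that the Earth Mover's Distance (EMD) on a balanced partition tree is equivalent to a weighted sum of averages over folders. They use such a distance to turn a tree on the columns into a tree on the rows, and then exchange the two and repeat. The procedure is offered as a heuristic. Much is known about what can be done once good trees are given [2, 3], and there are several variants of the iteration, some with results on fixed points [4, 5, 6]. We ask how deep into the hidden trees one can see in the presence of noise, and when the alternation helps.

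We answer these questions for *balanced* matrices of dimension $d$, defined in Section 2. The definition refers only to the Euclidean distances between rows and between columns. It covers matrices whose distances are comparable to powers of balanced tree metrics, and samples of bi-Lipschitz kernels on a cube. Up to logarithmic factors, the results are as follows.

| Matrices | Resolution of the geometry, in polynomial time | Squared error, in polynomial time | Minimax squared error |
|---|---|---|---|
| Balanced | $n^{-\min\{1/d,\ 2/(4+d)\}}$ | $n^{-\min\{2/(1+d),\ 4/(4+d)\}}$ | $n^{-\min\{1,\ 2/(1+d)\}}$ |
| Balanced and mixed Hölder, $\frac12<\beta\le1$ | $n^{-\min\{1/d,\ 1/2,\ 3\beta/(4\beta+d)\}}$ | $n^{-\min\{1,\ 4\beta/(2\beta+d)\}}$ | $n^{-\min\{1,\ 4\beta/(2\beta+d)\}}$ |

The upper bounds are proved in Sections 3 to 5. Section 6 shows that, in Gaussian noise, both resolutions are optimal among all procedures whenever they are coarser than $n^{-1/d}$. That is the distance between neighboring points in a regular space of dimension $d$. Section 7 shows that the one gap in the table, which occurs for $d<2$, cannot be closed by polynomials of low degree, even if $\beta=1/2$.

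The exponent $1/2$ is thus a threshold. Any matrix that is Lipschitz in each variable separately has mixed exponent $1/2$. If the exponent is any larger, the difference between two close rows shows up in averages over column folders that are coarser than the rows' own distance. The columns then stay one step ahead of the rows, and conversely. At $\beta=1/2$ a split of the rows may be visible only through an equally fine split of the columns, and neither side can move first. For $d=1$ the attainable error jumps from $n^{-4/5}$ to $n^{-1}$ as $\beta$ passes $1/2$, in the low-degree sense of Section 7.

The closest quantitative results concern graphons. Gao, Lu and Zhou [7] found the minimax rate for Hölder graphons, using exhaustive search. For Lipschitz kernels in $d$ variables, singular value thresholding has error $n^{-2/(2+d)}$ [8]. Luo and Gao [9] gave low-degree evidence that the minimax rate is out of reach for general Hölder graphons. Methods that compare rows two at a time resolve distances to about $n^{-1/4}$ [10, 11]. For balanced matrices our error exponent is better than that of thresholding for every $d$, and our resolution is finer than $n^{-1/4}$ for every $d<4$.

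Several of our tools are borrowed. Deleting the diagonal of a Gram matrix is a standard device in high-dimensional clustering [12, 13]. Spectral steps are applied recursively in [14], and are combined with a reduction of the columns for monotone matrices in [15, 16]. The final averaging is the hyperbolic cross scheme of [2], and Section 7 rests on the cumulant bound of Schramm and Wein [17].

We remark that our procedure is not literally that of [1]. It keeps the alternation and the folder averages, but compares the averages by a local spectral estimate. We do not analyze the original iteration, and we do not optimize powers of $\log n$.

## 2 Definitions, Notation, and Basic Results

### 2.1 Definitions and Notation for Balanced Matrices

Let $n\ge3$ and $M\in[0,1]^{n\times n}$. We observe $Y=M+Z$, where the entries of $Z$ are independent and $1$-subgaussian. Here $\sigma$-subgaussian means $\mathbb E e^{tZ}\le e^{\sigma^2t^2/2}$ for all real $t$. The entries need not have the same law or known variances. In particular, $Y$ may consist of yes/no answers with means $M$.

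We write $|\cdot|$ for the Euclidean norm, $M_x$ for row $x$, and $\|M\|^2=n^{-2}\sum_{x,y}M(x,y)^2$. The distance between rows is
$$\rho(x,x')=n^{-1/2}|M_x-M_{x'}|,$$
and the distance $\rho'(y,y')$ between columns is defined in the same way. Balls are closed.

Fix $d>0$ and $A\ge2$. We call $M$ *balanced*, and write $M\in\mathcal B(d,A)$, if the balls for both $\rho$ and $\rho'$ satisfy
$$\#B(x,2r)\le A\,\#B(x,r),\qquad \#B(x,r)\ge nr^d/A\qquad(0<r\le1).\tag{1}$$
For $1/2\le\beta\le1$, we write $M\in\mathcal B_\beta(d,A)$ if in addition
$$|M(x,y)-M(x',y)-M(x,y')+M(x',y')|\le A\big(\rho(x,x')\rho'(y,y')\big)^\beta\tag{2}$$
for all $x,x',y,y'$. This is the mixed Hölder condition. Section 8 relates these classes to partition trees.

Fix a tolerance $0<\varepsilon\le1/2$. A symmetric, nonnegative estimate $\hat\rho$, zero on the diagonal, has *resolution* $r$ if
$$|\hat\rho-\rho|\le\max\{\varepsilon\rho,\ r\}$$
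for every pair. In that case
$$\rho\le\max\{2\hat\rho,\ \hat\rho+r\},\qquad \hat\rho\le\max\{\tfrac32\rho,\ \rho+r\}.\tag{3}$$

Put $\Lambda=A\log n$. In Sections 3 to 5, $a\lesssim b$ means $a\le\Lambda^Cb$ with $C$ depending only on $d,\beta,\varepsilon$. Our algorithms are randomized, and are given these parameters and $A$.

### 2.2 General Facts about Noise

Let $e$ be a vector and $E$ an $N\times k$ matrix, each with independent $\sigma$-subgaussian entries. Let $B$ be a fixed matrix and $t\ge1$. Each of the following bounds fails with probability at most $2e^{-t}$, for an absolute constant $C$ [18]:
$$|Be|\le C\sigma\|B\|_{op}\sqrt{\operatorname{rank}B+t},\tag{4}$$
$$|e^TBe|\le C\sigma^2\big(\|B\|_F\sqrt t+\|B\|_{op}\,t\big)\quad\text{if $B$ has zero diagonal},\tag{5}$$
$$\|E\|_{op}\le C\sigma(\sqrt N+\sqrt k+\sqrt t).\tag{6}$$

We also use Maurey's inequality [19]. If a function of a uniform random permutation of $m$ objects changes by at most $2$ under each transposition, then it deviates from its mean by $s$ with probability at most $2e^{-cs^2/m}$.

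### 2.3 General Facts about the Length of a Noisy Vector

The length of a noisy vector can be measured accurately if we also observe many vectors close to it. We need not know which ones they are.

**Lemma 1.** *Let $0<\delta\le R$, $0<p\le1$ and $N,k\le n$. Let $u,w_1,\dots,w_N\in\mathbb R^k$ have length at most $R$, and suppose at least $pN$ of the $w_i$ are within $\delta$ of $u$. We observe all these vectors with independent $\sigma$-subgaussian noise in each coordinate. Put $\Theta=C_0(R/\delta)^4p^{-2}\log n$, where $C_0$ is a large absolute constant. If*
$$N\ge\Theta,\qquad \delta^2\ge\Theta\sigma^2\big(1+\sqrt{k/N}\big),$$
*then from the observations, $p$ and $\delta$ we can compute in polynomial time a number that is within $8\delta$ of $|u|$ with probability at least $1-n^{-10}$.*

*Proof.* Let $W$ be the matrix with rows $w_i$, and write the observations as $\hat W=W+E$ and $\hat u=u+e$. Let $G=WW^T$, and let $\hat G$ be $\hat W\hat W^T$ with its diagonal set to zero. Put $\theta=\delta/R$ and $\lambda=pN\delta^2$. Let $V$ be the span of the eigenvectors of $\hat G$ with eigenvalue at least $\lambda$, and let $\Pi$ be the projection on $V$. Define the seminorm
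$$|g|_*=\sup\{\langle c,g\rangle:\ c\in V,\ c^T\hat Gc\le1\}\le\lambda^{-1/2}|\Pi g|.$$
Our estimate is $|\hat W\hat u|_*$.

We first compare $\hat G$ with $G$. The diagonal of $G$ has norm at most $R^2$. By (4), all entries of $EW^T$ are at most $C\sigma R\sqrt{\log n}$ in absolute value. For a unit vector $c$, the off-diagonal part of $EE^T$ evaluated at $c$ is a quadratic form in the entries of $E$. It has zero diagonal, operator norm at most $1$ and Frobenius norm at most $\sqrt k$. We apply (5), with $t$ a multiple of $N$, on a $1/4$-net of the sphere. Altogether,
$$\|\hat G-G\|_{op}\le R^2+CN\sigma R\sqrt{\log n}+C\sigma^2(\sqrt{kN}+N)\le\theta\lambda/2,$$
by the hypotheses. Consequently
$$\big|\,|W^Tc|^2-c^T\hat Gc\,\big|\le\tfrac\theta2\,c^T\hat Gc\qquad(c\in V).\tag{7}$$
In particular, $|Wu|_*\le(1+\theta/2)^{1/2}|u|\le|u|+\delta$.

For the opposite bound, let $c_0$ be the uniform probability vector on the indices with $|w_i-u|\le\delta$. Then $|c_0|^2\le1/(pN)$ and $|W^Tc_0-u|\le\delta$. Put $c=\Pi c_0$. Since $c_0-c$ is orthogonal to $V$,
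$$|W^T(c_0-c)|^2\le2\lambda|c_0|^2\le2\delta^2.$$
Thus $|W^Tc-u|\le3\delta$, and so $\langle c,Wu\rangle\ge|W^Tc|\,(|u|-6\delta)$. By (7), this gives $|Wu|_*\ge|u|-7\delta$.

It remains to bound $\hat W\hat u-Wu=Eu+\hat We$. Since $G$ has trace at most $NR^2$,
$$\dim V\le 2NR^2/\lambda=2/(p\theta^2).$$
By (4) and (6), $|Eu|\le C\sigma R\sqrt N$ and $\|\hat W\|_{op}\le C(R\sqrt N+\sigma\sqrt k)$. The vector $e$ is independent of $\Pi\hat W$, so (4) applies to $\Pi\hat We$. Therefore
$$|Eu+\hat We|_*\le\frac{C\sqrt{\log n}}{p\theta\delta}\Big(\sigma R+\sigma^2\sqrt{k/N}\Big)\le\delta,$$
again by the hypotheses. $\square$

## 3 First Procedure: Rows and Columns Separately

Put
$$\kappa_0=\min\Big\{\frac1d,\ \frac2{4+d}\Big\}.$$

**Theorem 1.** *There are a constant $C=C(d,\varepsilon)$ and a polynomial-time algorithm with the following property. For every $M\in\mathcal B(d,A)$, with probability at least $1-n^{-2}$, it returns estimates of $\rho$ and $\rho'$ with resolution $\Lambda^Cn^{-\kappa_0}$.*

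We describe the algorithm in a form that will also serve in Section 4. Let $r_*$ be the target resolution. If $r_*\ge1$ the zero estimate will do. We may therefore assume $r_*<1$, and hence $n>\Lambda^C$. Let $T$ be the least integer with $2^{-T}\le r_*$, and put $q=2T+1$. Give each row and each column an independent uniform label in $\{1,\dots,q\}$. The labels let us use fresh entries in each of $T$ rounds.

**Lemma 2.** *With probability at least $1-n^{-10}$, the following hold for every label $j$, and also with rows and columns exchanged. The constant $C'$ is absolute.*

*(a) In every ball with at least $C'q\log n$ points, the fraction of points labelled $j$ is between $1/(2q)$ and $2/q$.*

*(b) For every $u=M_x-M_{x'}$,*
$$\bigg|\Big(\frac qn\sum_{y\text{ labelled }j}u(y)^2\Big)^{1/2}-\rho(x,x')\bigg|\le C'\sqrt{\frac{q\log n}n}.$$

*Proof.* There are at most $n^2$ balls, so (a) follows from Chernoff's bound. In (b), the quantity under the root is a sum of independent terms bounded by $q/n$, with mean $\rho^2$ and variance at most $q\rho^2/n$. By Bernstein's inequality it differs from $\rho^2$ by $O(\rho s+s^2)$, where $s=\sqrt{q\log n/n}$. This implies (b). $\square$

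In round $t$ put $r=2^{1-t}$ and $\delta=r/100$. We enter the round with estimates of resolution $r$ among the rows, and among the columns, whose labels are at least $2t-1$. For $t=1$ these estimates are zero.

To update the rows, choose a partition $\mathcal Q$ of the columns labelled $2t$ into $k$ folders. For a row vector $u$ define
$$\varphi(u)=\sqrt{\frac qn}\,\Big(\frac1{\sqrt{\#F}}\sum_{y\in F}u(y)\Big)_{F\in\mathcal Q}\in\mathbb R^k.$$
Let $j_0=\lceil\log_2(2400/\varepsilon)\rceil$. For each two rows $x,x'$ with labels greater than $2t$, do the following.

1. If $\hat\rho(x,x')>2r/\varepsilon$, keep this value.
2. Otherwise, let $S$ be the set of rows $z$ labelled $2t-1$ with $\hat\rho(x,z)\le10r/\varepsilon$. Order $S$ at random, and form consecutive pairs $(z_i,z_i')$ for $i\le N=\lfloor\#S/2\rfloor$.
3. Replace $\hat\rho(x,x')$ by the output of Lemma 1 for the observed vectors $\varphi(Y_x-Y_{x'})$ and $\varphi(Y_{z_i}-Y_{z_i'})$, with parameters $6\delta$ and $p=A^{-2j_0}/64$.

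The columns are updated in the same way. Both updates start from the estimates held at the beginning of the round.

We call $\mathcal Q$ *faithful* if
$$\big|\,|\varphi(M_z-M_{z'})|-\rho(z,z')\big|\le2\delta\quad\text{whenever }\rho(z,z')\le40r/\varepsilon.\tag{8}$$

**Lemma 3.** *There is $C_1=C_1(d,\varepsilon)$ with the following property. Suppose the conclusions of Lemma 2 hold and the estimates entering round $t$ have resolution $r$. Suppose $\mathcal Q$ is faithful and is determined by the earlier rounds, and that*
$$nr^d\ge\Lambda^{C_1},\qquad nr^2\ge\Lambda^{C_1},\qquad n^3r^{4+d}\ge\Lambda^{C_1}k.\tag{10}$$
*Then, with conditional probability at least $1-n^{-7}$, the updated estimates have resolution $r/2$ among the rows with labels greater than $2t$.*

*Proof.* If $\hat\rho(x,x')>2r/\varepsilon$, then $\rho(x,x')\ge r/\varepsilon$. The error is then already at most $\varepsilon\rho(x,x')$.

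Otherwise $\rho(x,x')\le4r/\varepsilon$ by (3). Also by (3), $S$ lies in $B(x,20r/\varepsilon)$, and contains all rows labelled $2t-1$ in $B(x,5r/\varepsilon)$. The latter ball contains $B(x,\delta)$ and $B(x',\delta)$. Applying the doubling condition $j_0$ times, each of these two small balls holds at least a fraction $A^{-j_0}$ of $B(x,20r/\varepsilon)$. By Lemma 2(a), each holds at least a fraction $\pi=A^{-j_0}/4$ of $S$, and
$$\#S\ge n\delta^d/(2qA).$$

Call a pair good if $z_i\in B(x,\delta)$ and $z_i'\in B(x',\delta)$. Each pair is good with probability at least $\pi^2/2$. By Maurey's inequality and (10), at least $\pi^2N/4=pN$ pairs are good, except with probability $n^{-10}$.

Put $u=\varphi(M_x-M_{x'})$ and $w_i=\varphi(M_{z_i}-M_{z_i'})$. By (8), these vectors have length at most $R=41r/\varepsilon$, and $|w_i-u|\le6\delta$ for every good pair.

Every entry read in an earlier round has a row or column label at most $2t-2$, and no entry read now does. So, given the past, the noise coordinates in step 3 are independent and $\sigma$-subgaussian with $\sigma^2=2q/n$. Since $\Theta\lesssim1$ and $nr^d\lesssim N$, the conditions (10) imply the hypotheses of Lemma 1 when $C_1$ is large. The new estimate is within $48\delta$ of $|u|$, and hence within $50\delta=r/2$ of $\rho(x,x')$. A union bound over the pairs finishes the proof. $\square$

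*Proof of Theorem 1.* In every round take $\mathcal Q$ to be the partition into single columns, so that $k\le n$. Since $r>\Lambda^Cn^{-\kappa_0}$ and $\kappa_0\le1/2$, the conditions (10) hold for large $C$. By Lemma 2(b), the error in (8) is at most $\delta/2$, so $\mathcal Q$ is faithful.

After $T$ rounds we have resolution $r_*$ among the rows, and among the columns, labelled $q$. Repeat the whole procedure with $\lceil10q^2\log n\rceil$ independent labellings. Except with probability $n^{-7}$, every two rows and every two columns are both labelled $q$ in some run, and we take their estimate from that run. The runs share the data, but a union bound over runs and rounds does not require independence. $\square$

## 4 Second Procedure: Averages on Each Folder

We now use the current geometry of the columns to choose $\mathcal Q$, and that of the rows to choose the partition for the column update. Put
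$$\kappa_\beta=\min\Big\{\frac1d,\ \frac12,\ \frac{3\beta}{4\beta+d}\Big\}.$$
For $d<4$ and $\beta>1/2$ we have $\kappa_\beta>\kappa_0$.

**Theorem 2.** *Let $1/2<\beta\le1$. There are a constant $C=C(d,\beta,\varepsilon)$ and a polynomial-time algorithm with the following property. For every $M\in\mathcal B_\beta(d,A)$, with probability at least $1-n^{-2}$, it returns estimates of $\rho$ and $\rho'$ with resolution $\Lambda^Cn^{-\kappa_\beta}$.*

*Proof.* We run the algorithm of Section 3 with $r_*=\Lambda^Cn^{-\kappa_\beta}$. The first two conditions in (10) hold in every round. It is enough to give a faithful partition that satisfies the third.

Let $\gamma=1/\beta-1$, so that $0\le\gamma<1$. In round $t$ define
$$s=\frac{\varepsilon}{40r}\Big(\frac\delta A\Big)^{1/\beta}=\frac{\varepsilon\,r^\gamma}{40(100A)^{1/\beta}}.$$

Suppose first that $s<8r$. Since $\gamma<1$, this implies $1\lesssim r$. We use single columns, as in Theorem 1. The third condition holds for large $C$ because $n>\Lambda^C$.

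Now suppose $s\ge8r$. Among the columns labelled $2t$, choose a maximal set of centers whose estimated distances from one another exceed $s/4$. Attach each column to a center at estimated distance at most $s/4$, and let $\mathcal Q$ be the resulting partition. By (3), each folder has true diameter at most $s$, and the centers are more than $s/8$ apart. The balls of radius $s/16$ about the centers are disjoint, so (1) gives
$$k\le A(16/s)^d\lesssim r^{-\gamma d}.$$

Let $u=M_z-M_{z'}$ with $\rho(z,z')\le40r/\varepsilon$. By (2), $u$ varies on each folder by at most
$$A(40rs/\varepsilon)^\beta=\delta.$$
At most $2n/q$ columns are labelled $2t$. Hence replacing $u$ by its folder averages changes the norm in Lemma 2(b) by at most $\sqrt2\,\delta$. After this replacement the norm is exactly $|\varphi(u)|$. The error in Lemma 2(b) is at most $\delta/2$, so $\mathcal Q$ is faithful.

Finally, $4+d+\gamma d=4+d/\beta$, and
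$$n^3r^{4+d/\beta}\ge\Lambda^{C}$$
because $r>\Lambda^Cn^{-3\beta/(4\beta+d)}$. For large $C$ this gives the third condition in (10). $\square$

Note that to halve the resolution of the rows we needed the columns only at a scale of order $r^\gamma$, which is coarser than $r$. This is where the assumption $\beta>1/2$ is used.

## 5 Construction of a Near-Optimal Estimate of the Matrix

Put
$$\tau(\beta)=\min\Big\{1,\ \frac{4\beta}{2\beta+d}\Big\}.$$

**Theorem 3.** *There are estimates $\hat M$ for which the following hold with probability at least $1-2n^{-2}$.*

*(a) If $1/2<\beta\le1$ and $M\in\mathcal B_\beta(d,A)$, then $\|\hat M-M\|^2\lesssim n^{-\tau(\beta)}$, with $\hat M$ computed in polynomial time.*

*(b) If $M\in\mathcal B(d,A)$, then $\|\hat M-M\|^2\lesssim n^{-2/(1+d)}+n^{-4/(4+d)}$, with $\hat M$ computed in polynomial time.*

*(c) If $M\in\mathcal B(d,A)$, then $\|\hat M-M\|^2\lesssim n^{-\tau(1/2)}$, with $\hat M$ computed by exhaustive search.*

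Part (c) is the argument of [7], included for comparison. For the other parts we first turn the estimated distances into trees.

**Lemma 4.** *Suppose $\hat\rho$ has resolution $r_*$ and $2^{-J}\ge2r_*$. We can compute nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of the rows, with $\mathcal P_0$ trivial, such that $\mathcal P_j$ has at most $A2^{(j+2)d}$ folders, each of diameter at most $2^{3-j}$.*

*Proof.* Call every row a center of level $J+1$. For $j=J,\dots,1$, choose a maximal subset of the centers of level $j+1$ whose estimated distances exceed $2^{-j}$. Attach each center of level $j+1$ to a chosen one at estimated distance at most $2^{-j}$. The folders of $\mathcal P_j$ are the sets of descendants of the chosen centers.

By (3), each attachment at level $j$ has true length at most $2^{1-j}$, and summing gives the bound on the diameters. The centers of level $j$ are more than $2^{-j-1}$ apart, so (1) bounds their number. $\square$

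Let $\mathcal P_{J+1}$ be the partition into single rows. Let $\mathbb E_j$ be the operator that averages over the folders of $\mathcal P_j$. Put $\Delta_0=\mathbb E_0$ and $\Delta_j=\mathbb E_j-\mathbb E_{j-1}$, and use primes for the columns. For any set $\Gamma$ of pairs of levels,
$$\Pi_\Gamma=\sum_{(j,k)\in\Gamma}\Delta_j\otimes\Delta'_k$$
is an orthogonal projection on matrices.

*Proof of Theorem 3.* Take $\varepsilon=1/2$. We may assume that $n$ exceeds any fixed power of $\Lambda$, since otherwise $\hat M=0$ will do. In (a) and (b) the estimate is $\Pi_\Gamma Y$, with $J\le\log_2n$. There are $\exp O(n\log^2n)$ possible choices of the trees and of $\Gamma$. By (4), with probability at least $1-n^{-2}$, all of them satisfy
$$\|\Pi_\Gamma Z\|^2\lesssim(\operatorname{rank}\Pi_\Gamma+n)/n^2.\tag{11}$$
It remains to bound the rank and $\|M-\Pi_\Gamma M\|$. By Lemma 4,
$$\|M-(\mathbb E_J\otimes\mathbb E'_J)M\|\le2^{4-J}.\tag{12}$$

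(b) Let $r_*$ be the resolution in Theorem 1, and let $J$ be the largest integer with $2^{-J}\ge\max\{2r_*,n^{-1/(1+d)}\}$. Let $\Gamma$ consist of all pairs with $j,k\le J$. Then
$$\operatorname{rank}\Pi_\Gamma\lesssim n^{2d/(1+d)},\qquad 2^{-J}\lesssim n^{-1/(1+d)}+n^{-2/(4+d)}.$$
The claim follows from (11) and (12).

(a) Put $h=n^{-\tau(\beta)/2}$. Let $r_*$ be the resolution in Theorem 2, and let $J$ be the largest integer with $2^{-J}\ge\max\{2r_*,h\}$. Considering separately $d\le2\beta$ and $d\ge2\beta$ shows that
$$\min\Big\{\frac12,\ \frac{3\beta}{4\beta+d}\Big\}\ge\frac{\tau(\beta)}2.$$
Hence $2^{-J}\lesssim\max\{h,n^{-1/d}\}$.

Put $J_1=J$ if $h\ge n^{-1/d}$, and $J_1=J+1$ otherwise. In both cases $\|M-(\mathbb E_{J_1}\otimes\mathbb E'_{J_1})M\|\lesssim h$, and every level $j\le J_1$ has $\lesssim2^{jd}$ folders. Let $\Gamma$ consist of the pairs $j,k\le J_1$ for which $jk=0$ or $2^{-\beta(j+k)}\ge h$. Then
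$$\operatorname{rank}\Pi_\Gamma\lesssim n+h^{-d/\beta}\le2n^2h^2.$$

Consider an omitted pair with $1\le j,k\le J_1$. Each entry of $\big((I-\mathbb E_{j-1})\otimes(I-\mathbb E'_{k-1})\big)M$ is an average of mixed differences within one row folder and one column folder. The matrix $(\Delta_j\otimes\Delta'_k)M$ is a projection of this matrix. So (2) gives
$$\|(\Delta_j\otimes\Delta'_k)M\|\le A\,2^{\beta(8-j-k)}\lesssim h.$$
There are $O(\log^2n)$ such pairs, and the claim follows from (11).

(c) Put $h=n^{-1/(1+d)}$ and $K=A(2/h)^d$. Let $\hat M$ be the matrix closest to $Y$ among those that are constant on the blocks of some pair of partitions with at most $K$ folders each. Maximal $h$-separated sets of rows and of columns give such a matrix $M^*$ with $\|M^*-M\|\le4h$. By minimality,
$$\|\hat M-M\|^2\le\|M^*-M\|^2+2\langle Z,\hat M-M^*\rangle,$$
with the inner product of $\|\cdot\|$. The matrix $\hat M-M^*$ lies in one of at most $n^{2n}$ fixed subspaces of dimension at most $2K^2$. By (4), the last term is $\lesssim n^{-1}(K^2+n)^{1/2}\|\hat M-M^*\|$. Hence $\|\hat M-M\|^2\lesssim h^2+1/n$. $\square$

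## 6 First Lower Bound: Arbitrary Estimates

In this section and the next, the noise is standard Gaussian and $n$ is a sufficiently large power of $2$. All constants, including those in $\asymp$, depend only on $d$ and $\beta$.

**Theorem 4.** *Let $1/2\le\beta\le1$. There are $A_0$ and $c>0$ such that the following hold for $A\ge A_0$.*

*(a) Every estimate has $\mathbb E\|\hat M-M\|^2\ge cn^{-\tau(\beta)}$ for some $M\in\mathcal B_\beta(d,A)$.*

*(b) If $\kappa_0<1/d$, no estimate of $\rho$ has resolution $cn^{-\kappa_0}$ with probability at least $2/3$ for every $M\in\mathcal B(d,A)$. If $\kappa_\beta<1/d$, the same is true for $\kappa_\beta$ and $\mathcal B_\beta(d,A)$.*

All our examples are perturbations of one kind of matrix. Fix an integer $\ell$ with $2^{-\ell/d}\le1/3$. For $L\ge\ell$, divide the rows into $K=2^L$ *clusters* of size $N=n/K\ge4$, indexed by $b\in\{\pm1\}^L$. For a row $x$ in cluster $b$ put
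$$f(x)=\sum_{j=1}^L2^{-j/d}b_j\,e_{j\bmod\ell}\in\mathbb R^\ell,$$
where the $e_i$ are the standard basis vectors. Define $f'$ on the columns in the same way, using $L'\ge\ell$ levels. Put
$$M_0(x,y)=\tfrac12+c_0\langle f(x),f'(y)\rangle,$$
with $c_0$ small enough that the entries lie in $[1/4,3/4]$.

Call $P\in[-1,1]^{n\times n}$ *admissible* if, within each cluster, its rows are either all equal or take two values, each on half of the cluster, and the same holds for its columns.

**Lemma 5.** *There is $c_1>0$ with the following property. If $P$ is admissible and $a\le c_12^{-\max\{L,L'\}/d}$, then $M=M_0+aP$ belongs to $\mathcal B(d,A_0)$. Rows in different clusters are at distance at least $c2^{-L/d}$, and columns in different clusters at least $c2^{-L'/d}$.*

*Moreover, $M\in\mathcal B_\beta(d,A_0)$ if $P$ has no nonzero mixed difference, or if $a=O((mm')^\beta)$, where $m$ and $m'$ are the least positive values of $\rho$ and $\rho'$.*

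*Proof.* Suppose the clusters of $x$ and $x'$ first differ at level $j$. The choice of $\ell$ gives $|f(x)-f(x')|\asymp2^{-j/d}$. The second moment matrix of $f'$ is diagonal, with entries between $1/9$ and $9/8$. So the distance between these rows of $M_0$ is also $\asymp2^{-j/d}$.

The perturbation changes each distance by at most $2a$, which preserves this estimate if $c_1$ is small. Each row equals at least half of the rows in its cluster. Hence
$$\#B(x,r)\asymp n\max\{r^d,2^{-L}\}\qquad(0<r\le1).$$
The same argument applies to the columns, and (1) follows.

The mixed differences of $M_0$ are $O(\rho\rho')$. Those of $aP$ are at most $4a$, and those of $M$ vanish if $\rho\rho'=0$. This gives (2). $\square$

Group the rows of each cluster into fixed pairs. Let $\xi_x$ be random signs that are opposite within each pair, and independent and uniform from pair to pair. Define $\eta_y$ on the columns in the same way. Let $s_{IJ}$ be uniform signs indexed by a row cluster $I$ and a column cluster $J$. All these families are independent.

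*Proof of Theorem 4.* (a) Take $L=L'$ with $n\le K^{1+2\beta/d}=O(n)$. Let $P=s_{IJ}$ on $I\times J$, and $a=c_1K^{-2\beta/d}$. Lemma 5 gives $M\in\mathcal B_\beta(d,A_0)$. Each sign is observed through $N^2$ entries, and $aN\le1$. Its expected posterior variance is therefore bounded below. The Bayes risk is at least a constant times $a^2\asymp n^{-4\beta/(2\beta+d)}$.

Next take $L=L'=\ell$, $P(x,y)=\xi_x$ and $a=n^{-1/2}$. Each independent sign is observed through $2n$ entries, so the Bayes risk is at least $c/n$.

(b) An estimate of resolution $a/2$ distinguishes $\rho(x,x')=0$ from $\rho(x,x')=2a$. It is enough to find two laws for $Y$, coming from matrices in the class, that differ in this way and are within $1/4$ in total variation.

If $\kappa_\beta=1/2$, use the last example with $a=cn^{-1/2}$, and compare two choices of $\xi$ that differ on one pair.

In the other cases let $a=cn^{-\kappa}$, where $\kappa$ is the exponent in question. Let $L$ be the largest integer with $a\le c_12^{-L/d}$. Then $N\asymp na^d$, which tends to infinity because $\kappa<1/d$. Fix a row cluster $I$, and compare $M_0$ with $M_0+aP$, where
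$$P(x,y)=\mathbf 1_I(x)\,\xi_x\,v(y).$$
Two paired rows of $I$ are at distance $0$ in the first matrix and $2a$ in the second. We choose $v$ as follows.

- For $\mathcal B(d,A)$, take $L'=L$ and $v=\eta$. Then $v$ consists of $k=n/2$ independent signs.
- For $\mathcal B_\beta(d,A)$, put $\gamma=1/\beta-1$ and take $\ell\le L'\le L$ with $k=2^{L'}\asymp a^{-\gamma d}$. Let $v$ be an independent sign on each column cluster. Then $m$ and $m'$ are at least constant multiples of $a$ and $a^\gamma$. Since $\beta(1+\gamma)=1$, Lemma 5 applies.

Let $\tilde P$ be an independent copy of $P$. The second moment of the likelihood ratio is
$$\mathbb E\exp\Big(a^2\sum_{x,y}P\tilde P\Big)=\mathbb E\exp\big(2a^2(n/k)UV\big),$$
where $U$ and $V$ are independent sums of $N/2$ and $k$ uniform signs. We use $\mathbb Ee^{tV}\le e^{kt^2/2}$ and $\mathbb Ee^{tU^2}\le(1-tN)^{-1/2}$. The second moment is then at most
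$$(1-2a^4n^2N/k)^{-1/2}.$$
The quantity $a^4n^2N/k$ is of order $a^{4+d}n^2$ in the first case, and $a^{4+d/\beta}n^3$ in the second. Both are as small as we wish when $c$ is small, and then so is the total variation distance. $\square$

## 7 Second Lower Bound: Polynomials of Low Degree

For $d<2$, part (b) of Theorem 3 falls short of part (c). We show that polynomials of low degree fall short by the same power of $n$, even under (2) with $\beta=1/2$. Polynomials of logarithmic degree are a customary proxy for efficient algorithms [17]. The theorem is evidence of computational hardness, and not a proof of it for all algorithms.

**Theorem 5.** *Let $0<d<4$ and $D\ge1$, and put $a=cD^{-2}n^{-2/(4+d)}$ with $c=c(d)$ small. There is a probability distribution on $\mathcal B_{1/2}(d,A_0)$ with the following properties.*

*(a) If the entries of $\hat M$ are polynomials of degree at most $D$ in $Y$, then $\mathbb E\|\hat M-M\|^2\ge a^2/2$.*

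*(b) There are rows $x,x'$ for which $\rho(x,x')$ is $0$ or $2a$ with equal probability, and every polynomial $g$ of degree at most $D$ has $\mathbb E(g(Y)-\rho(x,x'))^2\ge a^2/2$.*

We use the following result of Schramm and Wein [17, Theorem 2.2 and Section 2.5]. Suppose $Y=X+Z$, where $X$ is random and $Z$ is independent standard Gaussian noise, and let $w$ be a function of $X$. Then every polynomial $g$ of degree at most $D$ satisfies
$$\mathbb E(g(Y)-w)^2\ge\mathbb Ew^2-\sum_{|\alpha|\le D}\frac{\mathcal K_\alpha^2}{\alpha!},\tag{13}$$
where $\mathcal K_\alpha$ is the joint cumulant of $w$ together with $\alpha_i$ copies of each coordinate $X_i$.

*Proof of Theorem 5.* Take $L=L'$ with $K\asymp n^{2d/(4+d)}$, so that $N\sqrt K\asymp n^{4/(4+d)}$. Let
$$P(x,y)=s_{IJ}\,\xi_x\,\eta_y\qquad(x\in I,\ y\in J).$$
This matrix is admissible. All positive distances in $M=M_0+aP$ are at least a constant times $a$, so Lemma 5 gives $M\in\mathcal B_{1/2}(d,A_0)$.

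If $x,x'$ lie in different pairs of one cluster, then $\rho(x,x')=a(1-\xi_x\xi_{x'})$. Since $M_0$ is known, we may apply (13) with $X=aP$. It suffices to show that the sum in (13) is at most $1/2$ for each of the two targets
$$w=P(x_0,y_0),\qquad w=\xi_x\xi_{x'}.$$
Both have mean zero, so the term $\alpha=0$ vanishes.

Consider a list of $m\ge1$ entries of $P$ whose joint cumulant with $w$ is not zero. Reversing one of the independent signs preserves the law. By multilinearity, each sign must therefore occur an even number of times among the $m+1$ arguments. Call a pair, block or cluster *new* if it is not involved in $w$. The list contains at most $m/2$ new row pairs, $m/2$ new column pairs and $m/2$ new blocks.

Form the graph whose vertices are the clusters involved and whose edges are the blocks involved. This graph is connected. Otherwise the arguments would split into two independent families, and the cumulant would vanish. Hence there are at most $m/2$ new clusters.

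We now count such lists. Read the $2m$ row and column indices in order. For each, record which member of its pair it is. Record also whether it repeats a previous pair, starts a new pair in a previous cluster, or starts a new cluster, naming the previous pair or cluster in the first two cases. There are at most $4(m+1)$ options for each index. Given this record, there are at most $K^{m/2}N^m$ ways to choose the new clusters and pairs.

A joint cumulant of $m+1$ variables bounded by $1$ is at most
$$\sum_\pi(\#\pi-1)!\le(m+1)^m$$
in absolute value, the sum being over partitions of the variables. So the sum in (13) is at most
$$\sum_{m=1}^D\Big(16(D+1)^4a^2N\sqrt K\Big)^m,$$
which is at most $1/2$ when $c$ is small. $\square$

## 8 Additional Theoretical Results

### 8.1 Earth Mover's Distance on the Recovered Tree

Suppose the rows carry a partition tree $\mathcal T$ whose leaves are single rows. Suppose each folder holds a fraction of its parent between fixed constants $B_L>0$ and $B_U<1$; this is the balance condition of [1]. For distinct rows, let $d_{\mathcal T}(x,x')$ be the fraction of all rows that lie in the smallest folder containing both. Assume that $\rho\asymp d_{\mathcal T}^\alpha$, and make the same assumptions on the columns.

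Every ball then lies between two folders of comparable size, and $\#B(x,r)\asymp\max\{1,nr^{1/\alpha}\}$. So $M$ is balanced with $d=1/\alpha$ and constant $A$. A mixed Hölder condition with exponent $\beta\alpha$ in the tree metrics is condition (2).

**Corollary 1.** *In this setting, suppose $\hat\rho$ has resolution $r$, as provided by Theorem 1 or 2. Then we can compute in polynomial time an ultrametric $\hat d$, and hence a partition tree, with $\hat d\asymp d_{\mathcal T}^\alpha+r$ on distinct rows. The Earth Mover's Distances $\hat{\mathcal D}$ and $\mathcal D$ for the costs $\hat d$ and $d_{\mathcal T}^\alpha$ satisfy*
$$c\,\mathcal D(p_1,p_2)\le\hat{\mathcal D}(p_1,p_2)\le C\big(\mathcal D(p_1,p_2)+r\big)$$
*for all probability distributions $p_1,p_2$ on the rows. The constants depend only on those in $\rho\asymp d_{\mathcal T}^\alpha$.*

*Proof.* On distinct rows, $\hat\rho+2r\asymp d_{\mathcal T}^\alpha+r$, and the right side is an ultrametric. Let $\hat d$ be the largest ultrametric below $\hat\rho+2r$, which single linkage computes. It lies between two constant multiples of $d_{\mathcal T}^\alpha+r$. Integrating against couplings of $p_1$ and $p_2$ gives the second claim. $\square$

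### 8.2 Random Graphs

Let $d$ be a positive integer, and let $W:[0,1]^d\times[0,1]^d\to[0,1]$ be symmetric. Suppose that, for known constants $c,C>0$ and all $s,s'$,
$$c|s-s'|\le\|W(s,\cdot)-W(s',\cdot)\|_{L^2},\qquad\|W(s,\cdot)-W(s',\cdot)\|_{L^\infty}\le C|s-s'|.$$
Draw $s_1,\dots,s_n$ independently and uniformly, and put $M(x,y)=W(s_x,s_y)$. We observe one graph whose edges appear independently with these probabilities.

**Corollary 2.** *With probability tending to $1$, a polynomial-time estimate has squared error at most $n^{-2/(1+d)}(\log n)^{O(1)}$ if $d\ge2$, and at most $n^{-4/5}(\log n)^{O(1)}$ if $d=1$.*

*Proof.* By Hoeffding's inequality, $\rho(x,x')\asymp|s_x-s_{x'}|$ for all pairs with probability tending to $1$. Chernoff's bound at dyadic radii then gives (1) with $A=O(\log n)$.

The noise is now symmetric. Use the same labels for rows and columns and perform only the row updates, since $\rho'=\rho$. Round $t$ reads pairs of vertices in which one label is $2t$ and the other is different and at least $2t-1$. These are distinct edges that no earlier round has read, so Lemma 3 is unchanged.

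For (11), treat the parts of $Z$ above and below the diagonal separately. The diagonal contributes at most $1/n$. The proof of Theorem 3(b) now applies. $\square$

For $d\ge2$, this is the rate that Theorem 3(c) obtains by exhaustive search.
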